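# Tight Error Bounds for Approximate Byzantine Fault-Tolerance in Smooth Strongly Convex Optimization with Subexponential Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Gupta and Vaidya showed that under $(2f,\epsilon)$-redundancy, a server can locate the minimum point of the non-faulty agents' aggregate cost within distance $2\epsilon$, despite $f<n/2$ Byzantine agents out of $n$. Their algorithm collects the agents' entire cost functions. We determine how much of this guarantee survives when communication is limited.

Suppose that each cost is convex and $\mu$-smooth, and that the average of any $n-f$ costs is $\gamma$-strongly convex. Let $\kappa=\mu/\gamma$ and $\alpha=1-(1+\kappa)f/n$. Fix $\kappa\ge2$ and $f/n$, and let $n$ grow, in dimension $n+1$. If $\alpha>0$, the best error achievable with $2^{o(n)}$ bits is
$$\Theta\left(\frac{\kappa}{\alpha^{1/4}}+\sqrt{\frac{\kappa}{\alpha}}\right)\epsilon ,$$
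with absolute constants. If $\alpha\le0$, no constant multiple of $\epsilon$ is achievable with $2^{o(n)}$ bits.

The lower bounds hold for randomized algorithms with arbitrary messages. The matching algorithm is deterministic, and its number of gradient rounds is independent of $n$ and of the dimension. We do not bound its local computation.

## 1 Introduction

In distributed optimization, each agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\mathbb R^d\to\mathbb R$. Up to $f$ agents, where $1\le f<n/2$, may be Byzantine and send arbitrary messages. A trusted server wants to minimize the total cost of the other agents. For $S\subseteq[n]$ we write $Q_S=\sum_{i\in S}Q_i$, and we write $x_S$ for the minimum point of $Q_S$ when it is unique.

### 1.1 Background: Resilience from Redundancy

Following Liu, Gupta and Vaidya [9], an algorithm is *$(f,\delta)$-resilient* if its output lies within distance $\delta$ of $x_S$ for every set $S$ of $n-f$ non-faulty agents. Such a guarantee requires redundancy among the costs [5, 9]. We work under three assumptions.

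**Assumption 1 (Smoothness).** Each $Q_i$ is convex and has a $\mu$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** If $|S|=n-f$, then $Q_S/(n-f)$ is $\gamma$-strongly convex and $\|x_S\|\le\rho$.

**Assumption 3 ($(2f,\epsilon)$-redundancy).** If $R\subseteq S$, $|S|=n-f$ and $|R|\ge n-2f$, then $Q_R$ attains its minimum, and all its minimum points are within distance $\epsilon$ of $x_S$. Here $\epsilon>0$.

Definition 3 of [9] constrains only sets with $|R|=n-2f$. We use the form that appears in the experiments of [9] and in its sequel [10]. Individual convexity is also an addition to the assumptions of [9]. Both choices make our lower bounds stronger, and our upper bound uses both.

Throughout,
$$\kappa=\frac\mu\gamma,\qquad \alpha=1-\frac fn(1+\kappa),\qquad \Phi=\frac{\kappa}{\alpha^{1/4}}+\sqrt{\frac\kappa\alpha}\quad(\text{for }\alpha>0).$$

The guarantees in [9] are of two very different strengths.

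- If the agents send their entire cost functions, the error is $2\epsilon$ for every $f<n/2$ [9, Theorem 2].
- Gradient descent with comparative gradient elimination (CGE) has error at most $4\kappa f\epsilon/\alpha_2$, provided that $\alpha_2=1-(1+2\kappa)f/n$ is positive [9, Theorem 4].

Theorem 5 in the full version of [9] asserts that CGE works whenever $\alpha>0$ and $f\le n/3$, with error proportional to $1/\alpha$. That assertion is false, as a four-agent example in Appendix D shows. Nevertheless, $\alpha>0$ turns out to be the correct threshold for algorithms with limited communication.

### 1.2 System Architecture and Communication Cost

The system is synchronous and server-based. Everyone knows $n,f,d,\mu,\gamma,\epsilon,\rho$. The server adaptively sends bit strings to agents and prescribes the length of each reply. A missing reply is read as zeros. All parties may use private random coins and unlimited local computation. The *cost* of an algorithm is the worst-case total number of bits sent.

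**Definition 1.** Let $C\ge1$. An algorithm has *factor $C$* if the following holds for all costs satisfying Assumptions 1–3 and every behavior of at most $f$ faulty agents. With probability at least $2/3$, its output is within distance $C\epsilon$ of $x_S$ for every set $S$ of $n-f$ non-faulty agents.

### 1.3 Summary of Our Contributions

In the **first part** (Section 3), we prove a lower bound.

- Fix $\kappa\ge2$ and $f/n$ with $\alpha>0$, and let $d>n$ and $\rho\ge\kappa\epsilon/\alpha$. Any factor below a small constant times $\Phi$ costs $2^{\Omega(n)}$ bits (Theorem 1).

In the **second part** (Section 4), we match it.

- For $\alpha>0$, factor $O(\Phi)$ is achievable in $(2\kappa)^{O(\log(2/\alpha))}\log(2+\rho/\epsilon)$ rounds of finite-precision gradients (Theorem 2).
- Hence, for fixed $\kappa\ge2$ and $f/n<1/(1+\kappa)$, the best factor at subexponential cost is $\Theta(\Phi)$. For $\kappa>1$ and $1/(1+\kappa)\le f/n<1/2$, it is infinite (Corollary 1).

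These results show how far the gradient-based guarantee of [9] can be improved under Assumptions 1–3 without exponential communication. The factor $f$ can be removed, but the factor $\kappa$ cannot. The tolerated fraction can be raised from $1/(1+2\kappa)$ to $1/(1+\kappa)$, and no further. Near this threshold the error does not grow like $1/\alpha$. It grows like $\alpha^{-1/4}$ until $\alpha$ reaches $\kappa^{-2}$, and like $\alpha^{-1/2}$ afterwards.

The algorithm serves to show that the lower bound is tight. Its constants are large, and we make no claim about the server's running time.

## 2 Other Related Work

### 2.1 Redundancy and Breakdown Points

Exact fault-tolerance under $2f$-redundancy was characterized in [5]. The sequel [10] extends [9] to stragglers and stochastic gradients. Without stragglers, its deterministic CGE bound is again $4\kappa f\epsilon/\alpha_2$. We know of no published communication lower bound under $(2f,\epsilon)$-redundancy.

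Much later work bounds the dissimilarity of gradients instead. Under $(G,B)$-dissimilarity, Allouah et al. [1] prove that no algorithm tolerates a faulty fraction of $1/(2+B^2)$. Ruan, Wang and Liu [12] give tight error bounds for robust stochastic gradient descent in that model. Gaucher, Dieuleveut and Hendrikx [4] reduce it to optimization with inexact gradients.

Like [1], our construction contains two opposing groups of quadratic costs. The breakdown point in [1] holds however much is communicated. Ours disappears when the agents may send their entire costs.

### 2.2 Robust Statistics

For mean estimation, Assumption 3 is essentially the resilience condition of Steinhardt, Charikar and Valiant [13]. The deletion step in our Lemma 4 is in the spirit of their extraction of a well-behaved core from a resilient set. Hopkins and Li [7] give conditional computational hardness results for estimation under resilience. Our lower bound is unconditional and concerns communication.

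### 2.3 Communication Complexity

Alistarh and Korhonen [8, Appendix A] use set disjointness to prove an exponential lower bound for fault-free *non-convex* optimization. Our instances are convex, and would be easy if the faulty agents were known. We reduce from the disjointness bound of Bar-Yossef et al. [2].

We also borrow three standard tools: random samplers [14], Maurey's sampling argument [11], and descent by shrinking an enclosing ball, as in [3].

## 3 Necessary Communication

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Suppose that $\kappa>1$, $\alpha>0$, $n\ge n_0$, $d\ge n+1$, $\rho\ge\kappa\epsilon/\alpha$, and*
$$m:=\min\{\lceil\alpha n/\kappa\rceil,\lfloor f/2\rfloor\}\ \ge\ 3n^{2/3}.$$
*Then every randomized algorithm with factor $C\ge1$ has cost at least $\exp(m^2/(20n))$, in each of the following cases:*

1. $C\le\frac1{900}\sqrt{(1-2f/n)\,\kappa/\alpha}$;
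2. *$\kappa\ge2$ and $C\le\Phi/7000$.*

For fixed $\kappa$ and $f/n$ we have $m=\Theta(n)$, so the cost is $2^{\Omega(n)}$.

The construction has exponentially many candidate faulty sets, each with its own candidate minimum point. Some agents hold polytopes spanned by candidate points, and exactly one of these points is listed by all of them. Omitting the corresponding faulty set unbalances certain linear terms, which push the minimum toward the common point. The main task is to show that the minimum stays there when further agents are omitted.

By rescaling, we take $\mu=1$ and $\epsilon=204$. Let $\Gamma=(n-f)/\kappa$, so that
$$\Gamma-f=\alpha n/\kappa.\tag{1}$$

### 3.1 The Cost Functions

Put $r=n-2f$ and $a=\lceil\alpha n/\kappa\rceil$. Then $f+a=\lceil\Gamma\rceil$ and $2\le m\le a\le r$. Partition the agents into

- two *camps* $A_{+1}$ and $A_{-1}$, each of size $f-2m$;
- two *pools* $\Pi_1$ and $\Pi_2$, of sizes $n_1=a+3m$ and $n_2=r-a+m$.

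Let $N=\lfloor\frac12\exp(m^2/(16n))\rfloor$. A *label* is a pair $\ell=(j,\zeta)\in[N]\times\{\pm1\}$.

**Lemma 1.** *There are sets $B_\ell$, each consisting of $m$ agents from each pool, with the following property. For $t\in\{1,2\}$ and every $U\subseteq\Pi_t$ with $|U|/n_t\ge m/n$, fewer than $m$ labels satisfy $|B_\ell\cap U|<m|U|/(2n_t)$.*

The proof is in Appendix A. We use two settings of the parameters $s$ and $\lambda_2$, one for each term of $\Phi$:
$$\begin{aligned}&\text{Setting I:}&&s=1,&&\lambda_2=0;\\ &\text{Setting II (only for }\kappa\ge8\text{):}&&s=\frac{r}{2f+a}\sqrt{\frac mf},&&\lambda_2=\frac{16r}{\sqrt f}.\end{aligned}$$
In both settings, $\lambda_1=8r/\sqrt m$ and $D=\sqrt{rs/n_1}$.

Let $e_0,e_1,\dots,e_n\in\mathbb R^d$ be orthonormal, and write $\mathbf 1_T=\sum_{i\in T}e_i$. For a label $\ell=(j,\zeta)$ and an agent $i\in\Pi_t$, define
$$p_\ell=\frac s{\sqrt m}\mathbf 1_{B_\ell}+\zeta De_0,\qquad v_i=\lambda_t\Big(\frac{\mathbf 1_{\Pi_t}}{n_t}-e_i\Big).$$

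Everything so far is public. Each agent $i\in\Pi_2$ also has a private set of labels $L_i$. Let $P_i=\operatorname{conv}\{p_\ell:\ell\in L_i\}$, with $P_i=\{0\}$ if $L_i$ is empty. Define
$$F_i(x)=\begin{cases}\frac12\|x-\zeta De_0\|^2,&i\in A_\zeta,\\ \frac12\|x\|^2-\langle v_i,x\rangle,&i\in\Pi_1,\\ \frac12\operatorname{dist}(x,P_i)^2-\langle v_i,x\rangle,&i\in\Pi_2.\end{cases}$$
Let $\pi_i$ be the projection onto $P_i$. The function $\frac12\operatorname{dist}(x,P_i)^2$ is convex, and its gradient $x-\pi_i(x)$ is $1$-Lipschitz. So every $F_i$ satisfies Assumption 1.

### 3.2 Redundancy of the Cost Functions

**Lemma 2.** *Suppose that $\ell=(j,\zeta)$ belongs to every $L_i$, and that each other label belongs to at most one $L_i$. Let $p=p_\ell$ and $\mathcal H=[n]\setminus(A_{-\zeta}\cup B_\ell)$, so that $|\mathcal H|=n-f$. Set $Q_i=F_i$ for $i\in\mathcal H$, and $Q_i(x)=\frac12\|x-p\|^2$ for $i\notin\mathcal H$.*

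*Then for every $R\subseteq[n]$ with $|R|\ge r$, the function $Q_R$ is $(|R|-r+a)$-strongly convex and $\|x_R-p\|\le102$.*

*Proof.* Let $U_t=R\cap\mathcal H\cap\Pi_t$, $\nu_t=|U_t|/n_t$ and $k=|R\setminus U_2|$. Each cost in $R\setminus U_2$ is quadratic with identity Hessian, so $Q_R$ is $k$-strongly convex. Since $|\mathcal H\cap\Pi_2|=r-a$,
$$m\le|R|-r+a\le k\le2f+a.$$
This proves the first claim. It also gives $ks\le|R|$ in both settings.

As $p\in P_i$ for all $i\in\Pi_2$, we have
$$Q_R(p+h)-Q_R(p)=\frac k2\|h\|^2+\langle Z-V,h\rangle+\frac12\sum_{i\in U_2}\operatorname{dist}(p+h,P_i)^2.\tag{2}$$
Here $V=V_1+V_2$, and with $k'=|R\cap A_\zeta|+|U_1|\le k$,
$$V_t=\sum_{i\in U_t}v_i=\lambda_t(\nu_t\mathbf 1_{\Pi_t}-\mathbf 1_{U_t}),\qquad Z=\frac{k's}{\sqrt m}\mathbf 1_{B_\ell}+|U_1|\,\zeta De_0 .$$

We first bound $Z$. Since $|U_1|D^2=\nu_1rs$ and $|U_1|\le k$, every label $\ell'$ satisfies
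$$\|Z\|^2\le2(ks)^2+ks\,\nu_1r,\qquad \langle Z,p-p_{\ell'}\rangle\le2ks^2+2\nu_1rs.\tag{3}$$

Next we bound $V$. The vectors $V_1$ and $V_2$ are orthogonal, and $\|V_t\|^2=\lambda_t^2\nu_t|\Pi_t\setminus U_t|$. We always have $|\Pi_t\setminus U_t|\le m+2f\le5f/2$. We also have $|\Pi_1\setminus U_1|\le6m$. Indeed, either $m=a$ and $n_1=4m$, or $m=\lfloor f/2\rfloor$ and $m+2f\le6m$. Therefore
$$\|V_1\|^2\le384\,\nu_1r^2,\qquad\|V_2\|^2\le640\,r^2,\qquad\|V\|\le32r.\tag{4}$$
Every $B_{\ell'}$ has $m$ agents in each pool, and $B_\ell$ is disjoint from $U_1$ and $U_2$. Hence
$$\langle V_t,p-p_{\ell'}\rangle=\frac{\lambda_ts}{\sqrt m}\,|B_{\ell'}\cap U_t|\ \ge\ 0.\tag{5}$$

**Case (i): Setting I and $\nu_1r<k$.** Let $h=x_R-p$. Put $d_i=\operatorname{dist}(x_R,P_i)$ for $i\in U_2$, and $d_i=\|h\|$ for $i\in R\setminus U_2$.

By (5), $\langle V,\pi_i(x_R)-p\rangle\le0$ for $i\in U_2$. So $\langle V,h\rangle\le\|V\|d_i$ for every $i\in R$. Averaging over $R$ gives
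$$\langle V,h\rangle\le\frac{\|V\|}{|R|}\sum_{i\in R}d_i\le\frac{\|V\|^2}{r}+\frac14\sum_{i\in R}d_i^2 .$$
In this case (3) and (4) give $\|Z\|\le\sqrt3k$ and $\|V\|^2/r\le384k$. The left side of (2) is at most zero, so
$$\tfrac k4\|h\|^2\le\sqrt3\,k\|h\|+384k.$$
It follows that $\|h\|\le43$.

**Case (ii): Setting II, or Setting I with $\nu_1r\ge k$.** Call a label $\ell'\ne\ell$ *exceptional* if $|B_{\ell'}\cap U_t|<\nu_tm/2$ for some $t$ with $\nu_t\ge m/n$. By Lemma 1, there are fewer than $2m$ exceptional labels. We claim that every non-exceptional label satisfies
$$\langle V-Z,p-p_{\ell'}\rangle\ge0.\tag{6}$$

This is trivial for $\ell'=\ell$. For other labels, (5) gives $\langle V_1,p-p_{\ell'}\rangle\ge4\nu_1rs$ whenever $\nu_1\ge m/n$.

In Setting I, we have $\nu_1\ge k/r\ge m/n$ and $4\nu_1r\ge2k+2\nu_1r$. So (6) follows from (3).

In Setting II, we have $f<n/9$ and $\Gamma\le n/8$. Thus $|U_2|\ge n-3f-\lceil\Gamma\rceil\ge n/2$, and $\nu_2\ge1/2$. Now (5) gives
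$$\langle V_2,p-p_{\ell'}\rangle\ge4rs\sqrt{m/f}.$$
Half of this amount is at least $2ks^2$, by the choice of $s$. If $\nu_1<m/n$, the other half is at least $2\nu_1rs$. If $\nu_1\ge m/n$, that term is covered by $V_1$. So (6) again follows from (3).

Let $h=(V-Z)/|R|$. By (3) and (4), $\|h\|\le32+\sqrt3\le34$. If $L_i$ contains no exceptional label, then (6) implies $\pi_i(p+h)=p$. Each exceptional label belongs to at most one agent, so fewer than $2m$ agents of $U_2$ remain. For these agents, $\|\pi_i(p+h)-p\|\le\|h\|$, since projections are non-expansive. Differentiating (2) gives
$$\nabla Q_R(p+h)=\sum_{i\in U_2}\big(p-\pi_i(p+h)\big),$$
which has norm at most $2m\|h\|$. As $Q_R$ is $m$-strongly convex, $\|x_R-p-h\|\le2\|h\|$. Therefore $\|x_R-p\|\le3\|h\|\le102$. ∎

The costs in Lemma 2 satisfy Assumptions 1–3. Any $n-f$ of them have a sum that is $(f+a)$-strongly convex, and $f+a\ge\Gamma$. Any two of the points $x_R$ are within distance $204=\epsilon$. Finally, $s\le\kappa$ and $D^2\le ns/a\le\kappa^2/\alpha$, so $\|x_R\|\le102+\sqrt3\,\kappa/\alpha\le\rho$.

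### 3.3 Proof of Theorem 1

We use the following result.

**Set disjointness [2].** *Each of $u\ge2$ players holds a set $X_i\subseteq[N]$. Either the sets are pairwise disjoint, or they share one element and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes these cases with error at most $1/10$ uses $\Omega(N/u^2)$ bits.*

**Choice of setting.** We show that $D>306C$ in one of the two settings. We have $n_1\le4a$. Since $a\ge2$, we also have $a\le2\alpha n/\kappa$ and $2f+a=2\lceil\Gamma\rceil-a\le2n/\kappa$.

In Setting I,
$$D^2\ge\frac r{4a}\ge\Big(1-\frac{2f}n\Big)\frac{\kappa}{8\alpha}.\tag{7}$$
This suffices for case 1 of the theorem.

In Setting II, $r\ge7n/9$ and $m/f\ge\min\{a/f,1/3\}\ge\alpha/3$. Hence
$$D^2\ge\frac{r^2}{4a(2f+a)}\sqrt{\frac\alpha3}\ge\frac{\kappa^2}{49\sqrt\alpha}.\tag{8}$$

For $\kappa\ge2$ we have $f<n/3$, so (7) gives $D^2\ge\kappa/(24\alpha)$. If $\kappa<8$, then $\Phi\le(1+\sqrt8)\sqrt{\kappa/\alpha}$, and Setting I has $D\ge\Phi/20$. If $\kappa\ge8$, the better of (7) and (8) gives $D\ge\Phi/12$. This suffices for case 2.

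**Reduction.** Suppose that an algorithm has factor $C$ and cost $T$. Take a disjointness instance whose players are the agents of $\Pi_2$. For each binary position $b$, let $\zeta_b(j)\in\{\pm1\}$ encode bit $b$ of $j$. The players set
$$L_i=\{(j,\zeta_b(j)):j\in X_i\}$$
and simulate the algorithm on the costs $F_i$, stopping after $T$ bits. One player also simulates the server and the agents outside $\Pi_2$, whose costs are public.

Suppose that the sets $X_i$ share an element $j$. The simulation is then a legal execution for the costs of Lemma 2. In it, the agents outside $\mathcal H$ are faulty and behave as though their costs were $F_i$. With probability at least $2/3$, the output is within distance $204C+102\le306C<D$ of $p_{(j,\zeta_b(j))}$. The sign of its $e_0$-coordinate is then $\zeta_b(j)$.

There are $O(n)$ positions. By taking the majority of $O(\log n)$ runs for each, the players recover $j$ with probability at least $9/10$. Two players then announce whether they hold the recovered element. The answer is "intersecting" exactly when both do. This answer is always correct for pairwise disjoint sets.

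The protocol uses $(T+1)\,n^{O(1)}$ bits, so $T+1\ge N/n^{O(1)}$. Since $m^2/n\ge9n^{1/3}$, we obtain $T\ge\exp(m^2/(20n))$ for $n\ge n_0$. ∎

**Exact gradients.** The same bound applies to the number of queries of a deterministic server that receives exact real values and gradients. Every player can run such a server. By Carathéodory's theorem, $\pi_i(x)$ lies in the convex hull of at most $n+2$ points $p_\ell$ with $\ell\in L_i$. Announcing their labels takes $O(n^2)$ bits and determines $F_i(x)$ and $\nabla F_i(x)$. In particular, the bound covers the gradient-descent method of [9] with any gradient-filter.

## 4 A Matching Algorithm

**Theorem 2.** *Suppose that $\alpha>0$ and that Assumptions 1–3 hold for the non-faulty agents. Then there is a deterministic $(f,O(\Phi)\epsilon)$-resilient algorithm that uses*
$$(2\kappa)^{O(\log(2/\alpha))}\log(2+\rho/\epsilon)$$
*rounds. In each round, every agent receives one point and returns one gradient, each with $O(\log(nd(2+\rho/\epsilon)/\alpha))$ bits per coordinate. The server's local computation is unrestricted.*

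Again take $\mu=1$ and $\Gamma=(n-f)/\kappa$, and put $\Lambda=\Gamma-f=\alpha n/\kappa$. We will use the inequalities $f<\Gamma$ and $n/(2\kappa)\le\Gamma\le n/\kappa$. Other notation from Section 3 is not used here.

A *scenario* consists of a set $H$ of $n-f$ agents and costs $(Q_i)_{i\in H}$ that satisfy Assumptions 1–3 with $S=H$. We refer to a scenario by its set $H$. In a scenario, $Q_R$ is $(\Gamma-|H\setminus R|)$-strongly convex for each $R\subseteq H$ with $|R|\ge n-2f$.

To *query* a point $x$ with tolerance $\tau$, the server sends $x$ rounded to accuracy $\tau/2$. Agent $i$ returns its gradient at the rounded point, also rounded to accuracy $\tau/2$. Denote the reply by $g_i(x)$, and let $g_T(x)=\sum_{i\in T}g_i(x)$. The server then discards every scenario in which $\|g_i(x)-\nabla Q_i(x)\|>\tau$ for some $i\in H$.

A set of $n-f$ non-faulty agents with their actual costs is never discarded. So it suffices to confine the minimum points of all remaining scenarios to a small ball.

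A *class* is a set of scenarios, from which discarded scenarios are removed at once. We use three quantities.

- The *radius* of a class is that of the smallest closed ball containing its minimum points $x_H$.
- The *spread* of a class is the largest value of $|H\setminus H'|$ over two of its scenarios. It is at most $f$.
- The *defect* of a point $y$ in a scenario is the largest value of $Q_R(y)-\min Q_R$ over $R\subseteq H$ with $|R|\ge n-2f$.

### 4.1 Steps in a Phase

Let $K_0=14000$, and let $K\ge8(K_0+1)$ be an absolute constant fixed below. The phases are numbered $j=j_0,j_0-1,\dots,0$, where $j_0=\lceil\log_2(1+\rho/\epsilon)\rceil$.

In phase $j$, we rescale so that the unit of length is $2^j\epsilon$ and $\mu$ remains $1$. Every scenario then satisfies Assumption 3 with $1$ in place of $\epsilon$. The phase starts with all minimum points in a ball of radius $2K\Phi$. It ends with them in a ball of radius $K\Phi$, as the next phase requires. All its queries have tolerance $\tau=1/(4K\Phi)\le1/\kappa$. Let $r_0=K_0\kappa$.

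**S1 (Split).** Apply Lemma 3 repeatedly, until the scenarios are partitioned into classes of radius at most $r_0$. For each class, fix a *center* within distance $r_0$ of all its minimum points.

**S2 (Eliminate).** While two non-empty classes have centers more than $K\Phi/2$ apart, repeat the following until one of the two is empty. Apply Lemma 4 to each class, and then apply Lemma 5 to the two resulting points.

**S3 (Output).** Return the center of any non-empty class.

Work on a class stops as soon as it becomes empty. The constants in the next three lemmas do not depend on $K$.

**Lemma 3 (Splitting).** *With $(2\kappa)^{O(1)}$ queries, a class of radius $r\ge r_0$ can be partitioned into $(2\kappa)^{O(1)}$ classes of radius at most $\sqrt{255/256}\,r$.*

**Lemma 4 (Small spread gives small defect).** *Suppose that a class has spread at most $w\le f$, and that its minimum points are within distance $r_0$ of $y$. With $O(\kappa^3)$ queries, the server can find a point $\bar y$ with $\|\bar y-y\|\le r_0+1$ whose defect in every remaining scenario of the class is*
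$$O\big(n(1+\kappa\sqrt{w/f})\big).$$

These two lemmas are proved in Appendices B and C. The third runs in the opposite direction to Lemma 4.

**Lemma 5 (Small defect gives small spread).** *For $t=1,2$, suppose that $y_t$ has defect at most $E$ in every scenario of a class $\mathcal C_t$. Let $v=(y_2-y_1)/3$, with $0<\|v\|\le1/\tau$. Query $z_1=y_1+v$ and $z_2=y_2-v$. If both classes remain non-empty, then the spread $w'$ of each satisfies*
$$\Lambda+w'\le\frac{4E+12n}{\|v\|^2}.$$

*Proof.* Let $c_i=\langle g_i(z_2)-g_i(z_1),v\rangle+2$, and let $c(T)=\sum_{i\in T}c_i$. Take any remaining scenario $H_2$ of $\mathcal C_2$. Since $z_2-z_1=v$ and $\tau\|v\|\le1$, Assumptions 1 and 2 give
$$0\le c_i\le\|v\|^2+4\quad(i\in H_2),\qquad c(H_2)\ge\Gamma\|v\|^2.\tag{9}$$

Take any remaining scenario $H_1$ of $\mathcal C_1$, and let $R=H_1\cap H_2$. Then $|R|\ge n-2f$. For the costs of the first scenario, convexity gives
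$$\langle\nabla Q_R(z_1),v\rangle\ge Q_R(z_1)-Q_R(y_1)\ge-E.$$
For the costs of the second,
$$\langle\nabla Q_R(z_2),v\rangle\le Q_R(y_2)-Q_R(z_2)\le E.$$
Both scenarios agree with the replies up to $\tau$. Hence $c(H_1\cap H_2)\le2E+4n$.

Now let $H_1$ and $H_1'$ be two remaining scenarios of $\mathcal C_1$, possibly equal. Exactly $f-|H_1'\setminus H_1|$ agents lie outside $H_1\cup H_1'$. By (9),
$$\begin{aligned}\Gamma\|v\|^2&\le c(H_2\cap H_1)+c(H_2\cap H_1')+c\big(H_2\setminus(H_1\cup H_1')\big)\\&\le4E+8n+\big(f-|H_1'\setminus H_1|\big)\big(\|v\|^2+4\big).\end{aligned}$$
Rearranging proves the claim for $\mathcal C_1$. The claim for $\mathcal C_2$ is symmetric. ∎

### 4.2 Fault-Tolerance Properties

*Proof of Theorem 2.* Since $\Phi\le2\kappa/\sqrt\alpha$, Step S1 needs $O(\log(2/\alpha))$ levels of splitting. The numbers of classes and of queries are therefore $(2\kappa)^{O(\log(2/\alpha))}$.

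Consider one repetition in Step S2, and let $w$ be the larger spread of the two classes. The two points given by Lemma 4 are at distance at least
$$K\Phi/2-2(r_0+1)\ge K\Phi/4.$$
Their distance is at most $4K\Phi+4r_0+2\le3/\tau$, so Lemma 5 applies. If both classes remain non-empty, the new larger spread $w'$ satisfies
$$\Lambda+w'\le\frac{K_1}{K^2}\cdot\frac{n+n\kappa\sqrt{w/f}}{\Phi^2},$$
where $K_1$ is an absolute constant independent of $K$.

Each term of $\Phi$ controls one term of this numerator. From $\Phi^2\ge\kappa/\alpha$ we get $n/\Phi^2\le\Lambda$. From $\Phi^2\ge\kappa^2/\sqrt\alpha$ and $n/\kappa\le2(\Lambda+f)$ we get
$$\frac{n\kappa\sqrt{w/f}}{\Phi^2}\le\sqrt{\Lambda\cdot\frac n\kappa\cdot\frac wf}\le\sqrt{2\Lambda(\Lambda+w)}\le2(\Lambda+w).$$
Choose $K$ with $K^2\ge6K_1$. Then $\Lambda+w'\le(\Lambda+w)/2$.

While both classes are non-empty, $\Lambda\le\Lambda+w\le\Gamma\le\Lambda/\alpha$. So one of them becomes empty within $\log_2(1/\alpha)+1$ repetitions. Step S2 therefore also uses $(2\kappa)^{O(\log(2/\alpha))}$ queries.

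After Step S2, every remaining minimum point is within distance $K\Phi/2+r_0\le K\Phi$ of the returned center. After phase $0$, the error is at most $K\Phi\epsilon$.

It remains to count bits. In the original units, all query points have norm $O(\Phi(\rho+\epsilon))$, and all tolerances are at least $\epsilon/(4K\Phi)$. By inequality (10) in Appendix B, non-faulty gradients at these points have norm $O(n\Phi(\rho+\epsilon))$. Since $\Phi\le2n/\sqrt\alpha$, the stated precision suffices. ∎

**Corollary 1.** *Fix $\kappa>1$ and a rational $\beta\in(0,1/2)$, and let $n\to\infty$ with $f=\beta n$ and $d=n+1$. Let $C^*$ be the infimum of the factors $C\ge1$ that are achievable at cost $2^{o(n)}$ for every fixed $\rho/\epsilon$.*

1. *If $\beta<1/(1+\kappa)$, then $C^*\le K\Phi$. If also $\kappa\ge2$, then $C^*\ge\Phi/7000$.*
2. *If $\beta\ge1/(1+\kappa)$, then $C^*=\infty$.*

*Proof.* Part 1 follows from Theorems 1 and 2. For part 2, take $0<\alpha'<1-2\beta$ and $\kappa'=(1-\alpha')/\beta-1$. Then $1<\kappa'<\kappa$, so costs that satisfy the assumptions for $\kappa'$ also satisfy them for $\kappa$. Apply case 1 of Theorem 1 with $\kappa'$ and $\rho/\epsilon=\kappa'/\alpha'$. It gives
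$$C^*\ge\frac1{900}\sqrt{\frac{1-2\beta}{\alpha'}}.$$
Now let $\alpha'\to0$. ∎

## 5 Summary

Under $(2f,\epsilon)$-redundancy, the cost functions contain enough information to reach error $2\epsilon$ against any faulty minority. We have shown that extracting it can take exponential communication, even for smooth convex costs with strongly convex aggregates. For fixed $\kappa\ge2$ and $f/n$, in dimension $n+1$, the best error at subexponential cost is $\Theta(\kappa\alpha^{-1/4}+\sqrt{\kappa/\alpha})\,\epsilon$ when $\alpha>0$. When $\alpha\le0$, it is not bounded by any multiple of $\epsilon$.

We have not determined whether this error can be reached with polynomial local computation, or without convexity of the individual costs.

## A Appendix: Proof of Lemma 1

Choose all the sets $B_\ell\cap\Pi_t$ independently and uniformly among the $m$-element subsets of $\Pi_t$. Fix $t$ and $U$ as in the lemma. The mean of $|B_\ell\cap U|$ is $m|U|/n_t\ge m^2/n$.

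The Chernoff bound also holds for sampling without replacement [6]. So $|B_\ell\cap U|$ is below half its mean with probability at most $\exp(-m^2/(8n))$. The probability that this happens for at least $m$ labels is at most
$$(2N)^m\exp\Big(-\frac{m^3}{8n}\Big)\le\exp\Big(-\frac{m^3}{16n}\Big)\le e^{-n}.$$
There are at most $2^n$ choices of $(t,U)$, and $2^ne^{-n}<1$. ∎

## B Appendix: Proof of Lemma 3

In any scenario, let $T\subseteq H$ with $|T|\le f$. Then $\nabla Q_T(x_H)=-\nabla Q_{H\setminus T}(x_H)$. This vector has norm at most $n$, because $\|x_{H\setminus T}-x_H\|\le1$. Hence
$$\|\nabla Q_T(x)\|\le n+|T|\,\|x-x_H\|\qquad\text{for all }x.\tag{10}$$

Let $y$ be the center of the smallest ball enclosing the minimum points of the class. Query $y$. Note that $\Gamma r\ge7000n$.

**Partition.** We divide the class into $(2\kappa)^{O(1)}$ parts such that, within each part,
$$\|g_H(y)-g_{H'}(y)\|\le\Gamma r/4.\tag{11}$$

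Let $k=208$. Select a scenario $H_0$ of the class. Keep selecting scenarios as long as some scenario has more than $f/k$ agents outside the union $U$ of those already selected. Only $f$ agents lie outside $H_0$, so at most $k$ scenarios are selected.

For $i\in U$, let $u_i=\nabla Q_i(y)-\nabla Q_i(x_H)$, evaluated in the first selected scenario $H$ that contains $i$. For $i\notin U$, let $u_i=0$. Then $\|u_i\|\le r$. Apply (10) at the minimum point of each selected scenario. This gives
$$\Big\|g_T(y)-\sum_{i\in T}u_i\Big\|\le(k+1)n\qquad\text{for }T\subseteq U,\ |T|\le f.$$

For any scenario $H$ of the class, define
$$z_H=\sum_{i\in(H\cap U)\setminus H_0}u_i-\sum_{i\in H_0\setminus H}u_i .$$
Since $|H\setminus U|\le f/k$, inequality (10) gives $\|g_{H\setminus U}(y)\|\le2n+fr/k$. Therefore
$$\|g_H(y)-g_{H_0}(y)-z_H\|\le(2k+4)n+\Gamma r/k.\tag{12}$$

We cover the vectors $z_H$ by Maurey's argument. Let $M=\lceil2\Gamma\rceil$, so that $2f\le M\le3\Gamma$. Form a list consisting of the $2n$ vectors $\pm u_i$ and $M$ zero vectors. Each $z_H$ is the sum of the entries in some $M$ positions of this list.

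Draw $k^2$ of those $M$ positions uniformly with replacement, and multiply the sum of their entries by $M/k^2$. The result has mean $z_H$ and mean squared error at most $(Mr/k)^2$. So at least $\frac34M^{k^2}$ tuples of positions give a result within distance $2Mr/k$ of $z_H$.

Two vectors $z_H$ more than $4Mr/k$ apart cannot share such a tuple. A maximal family of vectors $z_H$ that are pairwise this far apart therefore has size at most
$$\frac43\Big(\frac{2n+M}M\Big)^{k^2}\le\frac43(1+2\kappa)^{k^2}.$$
Assign each scenario to a member of this family within distance $4Mr/k\le12\Gamma r/k$ of its vector $z_H$. By (12), two scenarios assigned to the same member satisfy
$$\|g_H(y)-g_{H'}(y)\|\le\frac{26\,\Gamma r}k+(4k+8)n=\frac{\Gamma r}8+840n\le\frac{\Gamma r}4.$$
This proves (11).

**Shrinking a part.** Let $c$ and $r'$ be the center and radius of the smallest ball enclosing the minimum points of a part. These points also lie within distance $r$ of $y$. For $0<\theta\le1$, each such point $x$ therefore satisfies
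$$\|x-(1-\theta)c-\theta y\|^2\le(1-\theta)r'^2+\theta r^2-\theta(1-\theta)\|c-y\|^2.$$
The right side is at least $r'^2$, by minimality of $r'$. Subtracting $r'^2$, dividing by $\theta$ and letting $\theta\to0$ gives $\|c-y\|^2\le r^2-r'^2$.

Suppose that $r'^2>\frac{255}{256}r^2$. Then $\|c-y\|\le r/16$. Query $c$, and let $G=g_{H'}(c)$ for some remaining scenario $H'$ of the part. For an agent in any remaining scenario, $\|g_i(c)-g_i(y)\|\le r/16+2\tau$. By (11), every remaining scenario $H$ of the part satisfies
$$\|G-\nabla Q_H(c)\|\le\frac{\Gamma r}4+2f\Big(\frac r{16}+2\tau\Big)+n\tau\le\frac{\Gamma r}2.$$
The map $x\mapsto x-\nabla Q_H(x)/(n-f)$ fixes $x_H$ and is $(1-1/\kappa)$-Lipschitz. Hence
$$\Big\|c-\frac G{n-f}-x_H\Big\|\le\Big(1-\frac1\kappa\Big)r'+\frac r{2\kappa}\le r'-\frac r{4\kappa}.$$
So each such query reduces the radius of the part by at least $r/(4\kappa)$. After $O(\kappa)$ queries, the part is empty or has the required radius. ∎

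## C Appendix: Proof of Lemma 4

Query $y$, and let $W=(K_0+2)n$. By (10) and $f\kappa\le n$, every scenario of the class satisfies
$$\|g_T(y)\|\le W\qquad\text{for }T\subseteq H,\ |T|\le f.\tag{13}$$

**Removing agents with large gradients.** We find a set $J\subseteq[n]$ such that all scenarios $H,H'$ of the class satisfy
$$|H\setminus J|\le f/2,\qquad\|g_{(J\cap H)\setminus H'}(y)\|\le6W\sqrt{w/f}.\tag{14}$$

If $w=0$ or $w>f/8$, take $J=[n]$. Otherwise, let $q=\lfloor f/(4w)\rfloor\ge f/(8w)$, and start with $J=H_0$ for some scenario $H_0$ of the class. While $J$ has a subset $T$ with $|T|\le w$ and $\|g_T(y)\|>2W/\sqrt q$, delete $T$ from $J$.

Suppose that $q$ sets $T_1,\dots,T_q$ were deleted. Averaging over random signs shows that some choice of signs satisfies
$$\Big\|\sum_{j=1}^q\pm g_{T_j}(y)\Big\|^2\ge\sum_{j=1}^q\|g_{T_j}(y)\|^2>4W^2.$$
But this signed sum is a difference of two sums, each of norm at most $W$ by (13). This is a contradiction, so fewer than $q$ sets are deleted. Then $|H\setminus J|\le w+f/4\le f/2$. The second part of (14) follows from the stopping rule.

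**Descent.** Starting at $x^0=y$, perform $I=\lceil\kappa^3\rceil$ iterations. In iteration $t$, query $x^t$ and let $G^t=g_{J\cap H'}(x^t)$ for any remaining scenario $H'$ of the class. Let $x^{t+1}$ be the projection of $x^t-G^t/n$ onto the ball of radius $r_0+1$ around $y$. Return the average $\bar y$ of $x^0,\dots,x^{I-1}$.

Fix a scenario $H$ that remains at the end, and put $R=J\cap H$. By (14), $Q_R$ is $(\Gamma/2)$-strongly convex. Also $\|x_R-x_H\|\le1$, so $x_R$ lies in the ball.

Let $\omega=\sqrt{w/f}+1/\kappa\le2$. The sets $(J\cap H')\setminus H$ and $(J\cap H)\setminus H'$ have at most $w$ agents each. The replies of these agents at $x^t$ and at $y$ differ by at most $r_0+1+2\tau$. Using (14) and $w\kappa\le nw/f$, we get
$$\|G^t-\nabla Q_R(x^t)\|\le\delta:=n\tau+12W\sqrt{w/f}+2w(r_0+3)=O(n\omega).$$

Write $d_t=\|x^t-x_R\|$ and $\Delta_t=Q_R(x^t)-Q_R(x_R)$. Since $Q_R$ is convex and $n$-smooth, the inner product $\langle\nabla Q_R(x^t),x^t-x_R\rangle$ is at least $\Delta_t$ and at least $\|\nabla Q_R(x^t)\|^2/n$. Hence
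$$\|x^t-\nabla Q_R(x^t)/n-x_R\|^2\le d_t^2-\Delta_t/n.$$
Projection is non-expansive, so
$$n(d_{t+1}^2-d_t^2)\le-\Delta_t+2d_t\delta+\frac{\delta^2}n\le-\frac{\Delta_t}2+\frac{9\delta^2}\Gamma.$$
The last step uses $\Delta_t\ge\Gamma d_t^2/4$ and $2d_t\delta\le\Gamma d_t^2/8+8\delta^2/\Gamma$. Summing over $t$ and using convexity gives
$$Q_R(\bar y)-Q_R(x_R)\le\frac{2n(r_0+1)^2}I+\frac{18\delta^2}\Gamma=O(n\kappa\omega^2).\tag{15}$$
By strong convexity, $\|\bar y-x_R\|=O(\kappa\omega)$. Since $\kappa\omega\ge1$, we also have $\|\bar y-x_H\|=O(\kappa\omega)$.

**The defect.** Let $R'\subseteq H$ with $|R'|\ge n-2f$, and write
$$Q_{R'}=Q_R+Q_{H\setminus R}-Q_{H\setminus R'}.$$
By (10), the last two functions have gradients of norm $O(n)$ on the segment from $x_H$ to $\bar y$. So each changes by $O(n\kappa\omega)$ along this segment. With (15), this gives $Q_{R'}(\bar y)-Q_{R'}(x_H)\le O(n\kappa\omega)$.

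Finally, $Q_{R'}(x_H)-\min Q_{R'}\le n/2$, by smoothness and redundancy. The defect of $\bar y$ is therefore $O(n\kappa\omega)=O(n(1+\kappa\sqrt{w/f}))$. ∎

## D Appendix: CGE Does Not Reach the Threshold $\alpha>0$

The CGE filter adds the $n-f$ received gradients of smallest norm. Take $n=4$, $f=1$ and $d=1$. Let the non-faulty costs be $2x^2$, $x^2/2$ and $x^2/2$. They share the minimum point $0$, so redundancy holds exactly. Here $\mu=4$, $\gamma=2$, $\alpha=1/4$ and $f\le n/3$.

At a point $x\ne0$, let the faulty agent send $-3x$. CGE discards the gradient $4x$ and returns $x+x-3x=-x$. Every update therefore moves the estimate away from $0$, until it reaches the boundary of the constraint set. This contradicts Theorem 5 of the full version of [9].

The proof of that theorem bounds a sum of $f$ gradients at the current iterate by an inequality that was established only at the minimum point. The example does not affect Theorem 4 of [9], since here $\alpha_2=-1/4$.
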